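# A Short Proof of the Optimal Regret-Estimation Trade-off in Capacitated Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns a multinomial logit (MNL) model while using it has to give up revenue in order to estimate it well. A recent paper (Anonymous, n.d.) quantifies this cost: with $N$ items and capacity $K\le N/8$, the minimax value of the estimation error times the square root of the regret is $\sqrt N$, up to logarithmic factors. We give a short, self-contained proof of both directions. For the lower bound, we stop the policy at the median number of costly rounds, so that one two-point comparison bounds the error and the regret on the same instance. For the upper bound, we use a two-phase rule without epochs, and both of its guarantees follow from one martingale inequality. Neither direction imports a regret theorem.

## 1 Introduction

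In online assortment optimization, a seller shows each customer at most $K$ of $N$ items and records what is bought. Under the MNL model, purchases depend on an unknown attraction vector $\mathbf v$. Revenue comes from showing profitable items, but estimating all of $\mathbf v$ requires showing unprofitable ones too.

Anonymous (n.d.), which we call *the source paper*, measures this conflict by $e_T\sqrt{\mathrm{Reg}_T}$, where $e_T$ is the estimation error and $\mathrm{Reg}_T$ is the regret. Its main result has two halves. Every method has a product of $\Omega(\sqrt N)$ on some instance (its Theorem 3.2), and an efficient algorithm achieves $\widetilde{\mathcal O}(\sqrt N)$ along a whole curve of trade-offs (its Theorem 4.2). The first half invokes the minimax regret lower bound of Chen & Wang (2018). The second invokes the regret analysis of Agrawal et al. (2019). We ask:

> *(i) Can one comparison of two instances control both factors in the lower bound?*
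>
> *(ii) Can one elementary inequality control both factors in the upper bound?*

The answer to both questions is yes.

### 1.1 Our Contributions

**A lower bound from one stopped experiment.** Theorem 3.1 is the source paper's lower bound, with an explicit constant, for all $K\le N/8$ and $T\ge N$. Its proof needs no separate estimation theorem, no $\Omega(\sqrt{NT})$ regret theorem and no case distinction. It also supplies a step that the original argument omits for adaptive policies (Remark 3.1).

**An upper bound from one martingale.** Theorem 4.1 gives all three guarantees of the source paper's upper bound, including their dependence on the attraction bound and their logarithmic factors. We prove them for a different, simpler algorithm that takes the same inputs. We make no claim about the original algorithm.

Table 1: Ingredients of the two proofs.

| Task | Source paper | This paper |
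|---|---|---|
| Divergence of one choice | $\chi^2$ bound, outcome by outcome | One display |
| Lower bound on the product | Estimation theorem, imported regret theorem, two cases | An average over hidden sets, then one stopped comparison |
| Upper bound on the error | Epochs of random length, sub-exponential tails, a count of epochs | Lemma B.1 |
| Upper bound on the regret | Imported analysis of UCB with epochs and forced exploration | Lemma B.1 and a harmonic sum |

### 1.2 Related Works

**MNL bandits.** Agrawal et al. (2019) obtain $\widetilde{\mathcal O}(\sqrt{NT})$ regret from optimism and a Lipschitz bound on revenue, and our regret proof follows that plan. Saha & Gaillard (2024) avoid epochs by comparing each item with the no-purchase option; see also Chen et al. (2026). We use their counts and their harmonic sum. We replace their Bernstein confidence bounds by a fixed number of fictitious purchases, a form of optimistic initialization (Sutton & Barto, 2018). Our hidden set of items with attraction $1/K$, analyzed by deleting one item, is adapted from Chen & Wang (2018).

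**Estimation-regret trade-offs.** The product criterion comes from Simchi-Levi & Wang (2025). Zuo & Qin (2025) study it for MNL bandits, and their revised version explores with single-item offers, as we do. From the source paper we take the zero-revenue items, the choice of the least explored item by a weighted count, and the two-phase schedule.

Two recent lower bounds for other bandit models also perturb a least explored direction. Wang & Zhang (2026) bound the worst-case error under a worst-case regret budget, so the two worst cases may differ. Ma et al. (2026) bound a product at a single instance, but for confidence intervals, where coverage forces a long interval at the unperturbed instance. A point estimator can be exact at that instance, and this is the difficulty our median argument resolves.

**General techniques.** The two-point method is Le Cam's (see Tsybakov, 2009). Changing measure on an event where a sample count is small goes back at least to Lai & Robbins (1985). The product in Lemma B.1, with the inequality $\log(1+y)\ge y-y^2$, is a device used by Cesa-Bianchi et al. (2007). Identity (7) is the usual linearization of MNL revenue (Rusmevichientong et al., 2010).

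### 1.3 Notations

We write $[N]=\{1,\dots,N\}$ and $v(S)=\sum_{i\in S}v_i$. Logarithms are natural, and $\widetilde{\mathcal O}$ hides powers of $\log(NT)$. Total variation distance and Kullback–Leibler divergence are denoted by $\mathrm{TV}$ and $\mathrm{KL}$.

## 2 Preliminaries

**MNL choice model.** An instance consists of known revenues $\mathbf r\in[0,1]^N$ and unknown attractions $\mathbf v\in[0,V]^N$, where $V\ge1$. In round $t\le T$ the seller offers $S_t\subseteq[N]$ with $|S_t|\le K$. Given the past, the customer chooses $c_t\in S_t\cup\{0\}$ according to
$$\mathbb P_{\mathbf v}(c_t=i\mid S_t)=\frac{v_i}{1+v(S_t)},\qquad v_0=1,$$
where $0$ means no purchase.

The history is $H_t=(U,c_1,\dots,c_t)$, where the seed $U$ holds all of the seller's randomness. A policy $\pi$ computes $S_t$ from $H_{t-1}$, and an estimator $\widehat{\mathbf v}$ is computed from $H_T$. Both may depend on $N,K,T$ and $\mathbf r$.

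**Objectives.** Let $R(S,\mathbf v)=\sum_{i\in S}r_iv_i/(1+v(S))$, and let $S^\star$ maximize it over $|S|\le K$. Define
$$\mathrm{Reg}_T(\pi,\mathbf v)=\mathbb E_{\mathbf v}\sum_{t=1}^T\big[R(S^\star,\mathbf v)-R(S_t,\mathbf v)\big],\qquad e_T(\widehat{\mathbf v},\mathbf v)=\mathbb E_{\mathbf v}\|\widehat{\mathbf v}-\mathbf v\|_\infty .$$
We assume $T\ge N$ throughout. This is implied by the source paper's assumption that $T\ge C_1N\log N$ with $C_1\ge1$.

**Standard facts.** Besides the inequalities of Markov and Jensen, we use three textbook facts.

- *Chain rule.* The divergence between two laws of a sequence is the sum of the conditional divergences of its terms, averaged under the first law.
- *Pinsker's inequality.* $\mathrm{TV}^2\le\mathrm{KL}/2$.
- *Ville's inequality.* A nonnegative martingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

## 3 Fundamental Limits of the Trade-off

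**Theorem 3.1.** *Let $1\le K\le N/8$. For every policy $\pi$ and estimator $\widehat{\mathbf v}$, some instance with $\mathbf v\in[0,1]^N$ and $\mathbf r\in\{0,1\}^N$ satisfies*
$$e_T(\widehat{\mathbf v},\mathbf v)\sqrt{\mathrm{Reg}_T(\pi,\mathbf v)}\ \ge\ \frac{\sqrt N}{2000}.$$

The proof, in Appendix A, counts *costly* rounds. Each of these loses a constant amount of revenue, and no other round reveals anything about the zero-revenue items. Let $M$ be the median of this count. Within $M$ costly rounds, the policy cannot reliably detect a change of order $\sqrt{N/M}$ in the least explored zero-revenue item.

The two sides of the median then give the two factors. The count is often at least $M$, so the regret is $\Omega(M)$ on *both* instances. It is often at most $M$, so the error is $\Omega(\sqrt{N/M})$ on *one* of them. Hiding the best assortment ensures $M=\Omega(N)$, which keeps the changed attraction within range.

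**Remark 3.1 (Both factors at one instance).** Appendix B.2 of the source paper treats the number of rounds showing a zero-revenue item as fixed, and multiplies a maximum of the error by a maximum of the regret. For an adaptive policy that number is random, and the two maxima may occur at different instances. Stopping at the median handles both points.

## 4 An Algorithm on the Pareto Frontier

The algorithm keeps two counts for each item. The count $a_i$ is the number of purchases of $i$ so far. The count $b_i$ is the number of rounds so far in which $i$ was offered and nothing was bought.

> **Algorithm 1.** Input: $N,\mathbf r,T,K$ and $\alpha\in[0,1/2]$.
>
> Set $n=\lfloor(T/N)^{1-\alpha}\rfloor$, $\ \lambda=\log(3N)$, $\ L=\log(3NT)$ and $m=3L\sqrt{T/N}$.
>
> 1. Offer each item alone $n$ times. Then output $\widehat v_i=a_i/(b_i+\lambda)$.
> 2. In each remaining round, set $u_i=(a_i+m)/(b_i+1)$ and offer a maximizer of $R(S,\mathbf u)$ over $|S|\le K$.

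Since $T\ge N$, we have $n\ge1$ and $Nn\le T$. The maximization is the static capacitated assortment problem, which takes polynomial time (Rusmevichientong et al., 2010). The algorithm does not need to know $V$.

**Theorem 4.1.** *For all $1\le K\le N$ and $\alpha\in[0,1/2]$, and every instance with $\mathbf v\in[0,V]^N$, Algorithm 1 satisfies:*

*(i)* $\ e_T(\widehat{\mathbf v},\mathbf v)\le640\,V^{3/2}\sqrt{(N/T)^{1-\alpha}\log(3N)}$;

*(ii)* $\ \mathrm{Reg}_T(\pi,\mathbf v)\le8\big(V+\log^2(3NT)\big)N^\alpha T^{1-\alpha}$;

*(iii)* $\ e_T(\widehat{\mathbf v},\mathbf v)\sqrt{\mathrm{Reg}_T(\pi,\mathbf v)}\le2560\,V^2\sqrt{N\log(3N)\log^2(3NT)}$.

For $N\ge2$, parts (i) and (iii) are the source paper's bounds up to universal constants. Part (ii) improves its factor $V\log^2(NT)$ to a sum. The proof is in Appendix B.

**Relation with Pareto optimality.** Fix $V$ and let $K\le N/8$. By (i) and (ii), the worst-case error of Algorithm 1 times the square root of its worst-case regret is $\widetilde{\mathcal O}(\sqrt N)$. By Theorem 3.1, this quantity is $\Omega(\sqrt N)$ for every competitor. So, up to logarithmic factors, no competitor improves one objective without worsening the other. This is Pareto optimality in the source paper's sense.

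## 5 Conclusions

The $\sqrt N$ trade-off for capacitated MNL bandits can be proved directly from the choice probabilities. The lower bound works with a median because closeness in total variation preserves probabilities, whereas it need not preserve the mean of a large count. The upper bound works with the martingale $a_i-v_ib_i$, which controls both phases of the algorithm.

## References

S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5):1453–1485, 2019.

Anonymous. Optimal trade-offs between regret and estimation in capacitated multinomial logit bandits. Manuscript under double-blind review, n.d.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

X. Chen, S. Dai, J. Lyu, and Y. Zhou. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.

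X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 46(5):534–537, 2018.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6):1666–1680, 2010.

A. Saha and P. Gaillard. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.

D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 71(6):4828–4846, 2025.

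R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Wang and Z. Zhang. Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.

J. Zuo and H. Qin. On Pareto optimality for the multinomial logistic bandit. arXiv:2501.19277, 2025. Revised as *The revenue cost of inference in online assortment optimization*.

## A Proofs for Section 3: Fundamental Limits

### A.1 Changing One Attraction

**Lemma A.1.** *Let $\mathbf v$ and $\mathbf v'$ differ only in coordinate $i$, with $v_i'>0$. Under any policy, the two laws of $H_t$ satisfy*
$$\mathrm{TV}^2\le\frac{(v_i'-v_i)^2}{2v_i'}\ \mathbb E_{\mathbf v}\sum_{s\le t}\frac{\mathbb 1\{i\in S_s\}}{1+v(S_s)} .$$

*Proof.* An assortment without $i$ has the same choice law under both vectors. If $i\in S$, put $Z=1+v(S)$ and $h=v_i'-v_i$. Using $\log y\le y-1$ and $0\log0=0$, the divergence of one choice is
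$$\log\frac{Z+h}{Z}+\frac{v_i}{Z}\log\frac{v_i}{v_i'}\ \le\ \frac hZ-\frac{v_ih}{Zv_i'}\ =\ \frac{h^2}{Zv_i'} .$$
Apply the chain rule and Pinsker's inequality. ∎

### A.2 Proof of Theorem 3.1

Give revenue $0$ to a set $D$ of $\lceil N/8\rceil$ items and revenue $1$ to the rest. For $A\subseteq[N]\setminus D$, let $\mathbf v^A$ equal $1$ on $D$, $1/K$ on $A$, and $0$ elsewhere. When $|A|=K$, call round $t$ *costly* if $S_t$ meets $D$ or $|S_t\cap A|\le2K/3$. Let $B$ be the number of costly rounds.

Suppose $\mathbf w$ agrees with $\mathbf v^A$ outside $D$ and is at least $1/2$ on $D$. Then $R(A,\mathbf w)=1/2$, while a costly round earns at most $\max\{\frac{1}{2+1/2},\frac{2/3}{1+2/3}\}=\frac25$. Hence
$$\mathrm{Reg}_T(\pi,\mathbf w)\ge\mathbb E_{\mathbf w}[B]/10. \tag{1}$$

**Step 1: Some $A$ is slow to find.** Draw a uniform $K$-subset $A$ of $[N]\setminus D$ and a uniform $i\in A$. Put $A^-=A\setminus\{i\}$, and write $\operatorname{avg}$ for the average over this draw. Given $A^-$, the item $i$ is uniform among $N-|D|-K+1\ge3N/4$ items. So in every round $s$,
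$$\operatorname{avg}\ \mathbb P_{\mathbf v^{A^-}}(i\in S_s)\le\frac{4K}{3N}\le\frac16 .$$

Let $t\le\tau:=\lceil N/100\rceil$, and note that $\tau\le T$. By Lemma A.1, the laws of $H_{t-1}$ under $\mathbf v^{A^-}$ and $\mathbf v^A$ satisfy $\operatorname{avg}\mathrm{TV}^2\le\frac{t-1}{2K}\cdot\frac{4K}{3N}\le\frac1{150}$. Thus $\operatorname{avg}\mathrm{TV}\le\frac1{12}$, and
$$\operatorname{avg}\ \mathbb E_{\mathbf v^A}\frac{|S_t\cap A|}{K}=\operatorname{avg}\ \mathbb P_{\mathbf v^A}(i\in S_t)\le\frac16+\frac1{12}=\frac14 .$$

We can therefore fix $A$ and $\mathbf v=\mathbf v^A$ with $\mathbb E_{\mathbf v}\sum_{t\le\tau}|S_t\cap A|\le K\tau/4$. With probability at least $1/2$, this sum is at most $K\tau/2$. In that case at most $3\tau/4$ of its terms exceed $2K/3$, so $B\ge\tau/4$. Hence
$$\mathbb P_{\mathbf v}(B\ge N/400)\ge1/2. \tag{2}$$

**Step 2: Stop at the median.** Let $M$ be the largest integer with $\mathbb P_{\mathbf v}(B\ge M)\ge1/2$. Then also $\mathbb P_{\mathbf v}(B\le M)\ge1/2$. By (2), $M\ge N/400$, so
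$$\varepsilon:=\frac1{40}\sqrt{\frac NM}\le\frac12 .$$

Form $\bar H$ from $H_T$ by replacing every choice from the $(M+1)$-th costly round onward by $0$. This is the history of the stopped policy, which follows $\pi$ but offers $\varnothing$ from that round on. Its assortments $\bar S_t$ meet $D$ at most $M$ times, and $|\bar S_t\cap D|\le v(\bar S_t)$. So some $j\in D$ has
$$\mathbb E_{\mathbf v}\sum_{t\le T}\frac{\mathbb 1\{j\in\bar S_t\}}{1+v(\bar S_t)}\le\frac M{|D|}\le\frac{8M}N .$$

Obtain $\mathbf v'$ from $\mathbf v$ by lowering $v_j$ to $1-\varepsilon$. For the two laws of $\bar H$, Lemma A.1 gives $\mathrm{TV}^2\le8\varepsilon^2M/N=1/200$. Now $\bar H$ determines $\min\{B,M+1\}$, and it equals $H_T$ when $B\le M$. It therefore determines both of the events
$$\{B\ge M\}\qquad\text{and}\qquad F=\{B\le M,\ \widehat v_j\ge1-\varepsilon/2\}.$$
The probability of each changes by at most $1/10$ between $\mathbf v$ and $\mathbf v'$.

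The first event has probability at least $2/5$ under both instances. By (1), *both* have regret at least $M/25$. The second event gives
$$e_T(\widehat{\mathbf v},\mathbf v)+e_T(\widehat{\mathbf v},\mathbf v')\ \ge\ \frac\varepsilon2\big[\mathbb P_{\mathbf v}(B\le M)-\mathbb P_{\mathbf v}(F)\big]+\frac\varepsilon2\,\mathbb P_{\mathbf v'}(F)\ \ge\ \frac\varepsilon5 .$$
So *one* of the two has error at least $\varepsilon/10$. On that instance the product is at least $\frac{\varepsilon}{10}\cdot\frac{\sqrt M}{5}=\frac{\sqrt N}{2000}$. ∎

## B Proofs for Section 4: The Algorithm

### B.1 Concentration of the Counts

**Lemma B.1.** *Let $0<\eta\le1/(2V)$ and $x>0$. Under any policy, with probability at least $1-2Ne^{-x}$, every item at every time satisfies*
$$|a_i-v_ib_i|\le4\eta Vv_ib_i+2x/\eta. \tag{3}$$

*Proof.* Put $X_s=\mathbb 1\{c_s=i\}-v_i\mathbb 1\{i\in S_s,\ c_s=0\}$. This has mean zero given $H_{s-1}$, and $|\eta X_s|\le1/2$. The $2N$ products $\prod_{s\le t}(1\pm\eta X_s)$, one for each item and sign, are thus nonnegative martingales. By Ville's inequality, they all stay below $e^x$ with the stated probability.

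Write $\Delta=\sum_{s\le t}X_s=a_i-v_ib_i$. Then $\sum_{s\le t}X_s^2=a_i+v_i^2b_i\le|\Delta|+2Vv_ib_i$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, taking logarithms of the products gives
$$|\Delta|\le x/\eta+\eta\big(|\Delta|+2Vv_ib_i\big).$$
Rearrange, using $\eta\le1/2$. ∎

### B.2 Proof of Theorem 4.1

**Part (i): Estimation error.** Take $\eta=\sqrt{\lambda/(nV)}$. We show that $e_T\le448\,\eta V^2=448\,V^{3/2}\sqrt{\lambda/n}$. This suffices because $n\ge\frac12(T/N)^{1-\alpha}$.

If $\eta>1/(2V)$, then $0\le\widehat v_i\le n/\lambda<4V$, so the error is at most $4V\le8\eta V^2$.

Otherwise, apply Lemma B.1 with $x=z\lambda$, where $z\ge1$. The failure probability is at most $e^{1-z}$. Outside the failure event, the counts at the end of the first phase satisfy
$$n=a_i+b_i\le4Vb_i+2z\sqrt{nV\lambda}\le4Vb_i+\frac n2+2z^2V\lambda. \tag{4}$$
Hence $b_i+\lambda\ge n/(8Vz^2)$. Using (3) again, together with $V\le z/\eta$,
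$$|\widehat v_i-v_i|\le\frac{|a_i-v_ib_i|+V\lambda}{b_i+\lambda}\le4\eta V^2+\frac{3z\lambda}{\eta}\cdot\frac{8Vz^2}{n}\le28z^3\eta V^2 \tag{5}$$
for all $i$. Integrating this tail bound gives $e_T\le28\eta V^2\big(1+\int_1^\infty3z^2e^{1-z}\,dz\big)=448\,\eta V^2$.

**Part (ii): Regret.** Now take $\eta=\sqrt{N/T}$ and $\delta=4\eta V$, so that $m=3L/\eta$. Note that $\sqrt{NT}\le N^\alpha T^{1-\alpha}$. If $\delta>1$, the regret is at most $T\le4V\sqrt{NT}$ and we are done.

Otherwise, (3) holds with $x=L$ except with probability at most $1/T$. On that event, since $V\le L/\eta$, every round $t$ of the second phase has
$$(1-\delta)v_i\ \le\ u_i\ \le\ (1+\delta)v_i+\frac{2m}{b_i+1}\qquad\text{for all }i. \tag{6}$$

Let $\rho=R(S_t,\mathbf u)\in[0,1]$. For any $S$ and any attraction vector $\mathbf w$, the definition of $R$ gives
$$(1+w(S))\big(R(S,\mathbf w)-\rho\big)=\sum_{i\in S}w_i(r_i-\rho)-\rho. \tag{7}$$
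For $\mathbf w=\mathbf u$, this expression is zero at $S_t$. It is nonpositive at every feasible set, including $S^+=\{i\in S^\star:r_i>\rho\}$. Comparing it with (7) for $\mathbf w=\mathbf v$, and using (6), we get
$$\begin{aligned}
(1+v(S^\star))\big(R(S^\star,\mathbf v)-\rho\big)&\le\sum_{i\in S^+}(v_i-u_i)(r_i-\rho)\le\delta\,v(S^\star),\\
(1+v(S_t))\big(\rho-R(S_t,\mathbf v)\big)&=\sum_{i\in S_t}(u_i-v_i)(r_i-\rho)\le\delta\,v(S_t)+\sum_{i\in S_t}\frac{2m}{b_i+1}.
\end{aligned}$$
Since $1/(1+v(S_t))$ is the probability of no purchase, these two lines yield
$$R(S^\star,\mathbf v)-R(S_t,\mathbf v)\le2\delta+2m\,\mathbb E\Big[\sum_{i\in S_t}\frac{\mathbb 1\{c_t=0\}}{b_i+1}\ \Big|\ H_{t-1}\Big], \tag{8}$$
where $b_i$ is the count before round $t$.

Each nonzero term in this sum is followed by a unit increase of $b_i$. On every sample path, the terms of one item therefore total at most $\sum_{k\le T}1/k\le L$ over all rounds. The first phase costs at most $Nn$, and the failure event contributes at most $1$ to the expected regret. Summing the nonnegative right side of (8) and taking expectations,
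$$\mathrm{Reg}_T\le Nn+1+2\delta T+2mNL=Nn+1+(8V+6L^2)\sqrt{NT}.$$
Each of $Nn$, $1$ and $\sqrt{NT}$ is at most $N^\alpha T^{1-\alpha}$, and $L\ge1$. This proves (ii).

**Part (iii): The product.** Multiply (i) by the square root of (ii), and use $V+L^2\le2VL^2$. ∎
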